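# A short proof of the limit distribution of DEA efficiency scores

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jeong (2004) showed that the rescaled error of the data envelopment analysis (DEA) efficiency score has the same limit distribution as a convex hull estimator computed from uniform points above a paraboloid. The setting is a convex, free disposable production set, an efficiency function with a continuous positive definite Hessian, and a density that is continuous and positive up to the frontier. This paper gives a short, self-contained proof for any number of inputs and outputs. The proof also identifies the limit explicitly and yields convergence in total variation.

KEYWORDS. Data envelopment analysis, efficiency scores, frontier model, convex hull, asymptotic distribution, Scheffé's lemma.

## 1 Introduction

Let Ψ be the set of technically feasible pairs of an input $x\in\mathbb R_+^p$ and an output $y\in\mathbb R_+^q$. The efficiency score of a unit operating at $(x,y)$ is the smallest factor by which its input can be multiplied without leaving Ψ. DEA estimates this score by putting the convex and free disposable hull of $n$ observed units in place of Ψ. Inference about the score then requires the distribution of the estimation error.

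For smooth frontiers, the rate $n^{-2/(p+q+1)}$ is due to Kneip, Park and Simar (1998). The limit distribution was found by Gijbels, Mammen, Park and Simar (1999) for $p=q=1$, by Jeong and Park (2006) for $q=1$, and by Kneip, Simar and Wilson (2008) in general. Jeong (2004) gave the general limit a form that can be simulated. His argument reduces DEA to a convex hull estimator and refers to the work of Jeong and Park for the main step, as does the treatment of conical hulls by Park, Jeong and Simar (2010). That step compares the rescaled data with a uniform sample near one frontier point. A complete proof along these lines must show that distant observations and free disposal rarely matter, that the comparison of samples carries over to the estimators, and that a limit exists. For Poisson samples in a ball, Calka, Schreiber and Yukich (2013) obtained a related functional limit theorem through the paraboloid hull process.

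This paper proves Jeong's theorem without those probabilistic estimates. We write down the probability that $p+q$ observations solve the DEA linear program. It is an explicit integral, whose integrand converges almost everywhere. A change of variables shows that the limiting integrand has total mass one, so every other configuration is automatically negligible. No point process, coupling, tightness bound or known rate of convergence is used.

The ingredients are classical. Counting facets by such an integral goes back to Rényi and Sulanke (1963) and Efron (1965), and the last step is the argument of Scheffé (1947). The change of variables is of Blaschke–Petkantschin type. The resulting decomposition into a random radius and a volume-weighted simplex is known for the cells of β-Delaunay tessellations, see Theorem 4.5 of Gusakova, Kabluchko and Thäle (2020); our case corresponds to $\beta=0$ and is derived below from scratch. The contribution here is to let this calculation replace the approximation argument.

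## 2 DEA Estimator

Let $\Psi\subset\mathbb R_+^p\times\mathbb R_+^q$ be a closed production set. The input efficiency score is

$$\theta(x,y)=\inf\{\theta>0 \mid (\theta x,y)\in\Psi\},$$

so that $\theta(tx,y)=\theta(x,y)/t$ for $t>0$. Throughout, $\inf\emptyset=\infty$, $|\cdot|$ is the Euclidean norm, and a prime denotes transposition.

ASSUMPTION 1. Ψ is convex. It is also free disposable: if $(x,y)\in\Psi$, $\tilde x\ge x$ and $0\le\tilde y\le y$, then $(\tilde x,\tilde y)\in\Psi$.

Under this assumption, $(x,y)\in\Psi$ if and only if $\theta(x,y)\le1$. Given observations $(X_i,Y_i)$, $i=1,\dots,n$, let $\Xi$ be the set of weights $\xi_1,\dots,\xi_n\ge0$ with sum one. The DEA estimators are

$$\widehat\Psi_{\rm DEA}=\Big\{(x,y)\in\mathbb R_+^{p+q}\ \Big|\ x\ge\sum_i\xi_iX_i,\ y\le\sum_i\xi_iY_i\ \text{ for some }\xi\in\Xi\Big\},$$

$$\hat\theta_{\rm DEA}(x,y)=\inf\{\theta>0\mid(\theta x,y)\in\widehat\Psi_{\rm DEA}\}.$$

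## 3 Main Results

### 3.1 Limit distribution

Fix a point $(x_0,y_0)$. Put $\theta_0=\theta(x_0,y_0)$ and $d=p+q-1$, and let $P_0=(\theta_0x_0,y_0)$ be the corresponding frontier point.

ASSUMPTION 2. The observations are iid with a density $f$ that vanishes outside its support $\mathcal D\subset\Psi$. The density is continuous and positive up to the frontier at $P_0$, that is, $f(x,y)\to f_0>0$ as $(x,y)\to P_0$ within Ψ.

ASSUMPTION 3. The point $(x_0,y_0)$ is interior to $\mathcal D$. The function θ is twice continuously differentiable near this point, and its Hessian there is positive definite.

These are the assumptions of Jeong (2004), required only at the point of interest. Section 3.2 explains why the continuity of $f$ has to be understood within Ψ.

The function $t\mapsto\theta(tx_0,y_0)=\theta_0/t$ has a positive second derivative at $t=1$. Hence $\theta_0>0$, and all coordinates of $P_0$ are positive. Let the columns of $V$ be an orthonormal basis of $x_0^\perp$, and introduce the orthonormal coordinates

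$$\bar z=(V'x,\ y-y_0)\in\mathbb R^d,\qquad \bar w=x_0'x/|x_0|.$$

In these coordinates $P_0=(0,g_0)$, where $g_0=\theta_0|x_0|$.

**Lemma 1** *Under Assumptions 1 and 3, Ψ coincides near $P_0$ with $\{\bar w\ge g(\bar z)\}$, where $g$ is a $C^2$ function, $g(0)=g_0$, and $g_2=\frac12\nabla^2g(0)$ is positive definite. With $g_1=\nabla g(0)$, the affine function*

$$L(x,y)=\bar w-g_0-g_1'\bar z$$

*has a positive coefficient for each input and a negative coefficient for each output.*

*Proof.* Since $\theta(x,y)=\theta(x/\theta_0,y)/\theta_0$, the function θ is $C^2$ near $P_0$, and its Hessian $H$ at $P_0$, taken in the new coordinates, is positive definite. On the axis $\bar z=0$ we have $\theta=g_0/\bar w$, so $\theta=1$ and $\partial\theta/\partial\bar w=-1/g_0$ at $P_0$. The implicit function theorem gives $g$. Differentiating $\theta(tv,g(tv))=1$ twice at $t=0$ gives

$$2v'g_2v=g_0\,(v,g_1'v)'H(v,g_1'v)>0\qquad(v\ne0).$$

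It follows that $L>0=L(P_0)$ at all points of $\Psi\setminus\{P_0\}$ near $P_0$. By free disposability, we reach such a point from $P_0$ by slightly raising any one input or lowering any one output. This gives the signs. ∎

Put $\varepsilon=n^{-1/(d+2)}$ and, using the matrix square root of $g_2$, rescale by

$$z=\varepsilon^{-1}g_2^{1/2}\bar z,\qquad w=\varepsilon^{-2}L(x,y). \tag{1}$$

The map $(x,y)\mapsto(z,w)$ is affine, with Jacobian $n(\det g_2)^{1/2}$. Define

$$\kappa=(\det g_2/f_0^2)^{1/(d+2)},\qquad \rho=f_0(\det g_2)^{-1/2}=\kappa^{-(d+2)/2},\qquad E=\{(z,w)\mid w>|z|^2\}.$$

Jeong's artificial sample consists of $n$ independent uniform points $(z_i,w_i)$ in

$$R_n=\big\{(z,w)\ \big|\ z\in[-b_n/2,\,b_n/2]^d,\ \ 0\le w-|z|^2\le b_n^2\big\},\qquad b_n=\sqrt\kappa\,n^{1/(d+2)},$$

a region of volume $n/\rho$. Its convex hull estimator at the origin is

$$\tilde g_{\rm conv}(0)=\inf\Big\{\sum_i\xi_iw_i\ \Big|\ \xi\in\Xi,\ \sum_i\xi_iz_i=0\Big\}.$$

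We treat the two samples together. Let $f_n$ be either the density of an observation rescaled by (1) or the uniform density on $R_n$. For an affine function ℓ on $\mathbb R^d$, put

$$\pi_n(\ell)=\int_{\{w\le\ell(z)\}}f_n,\qquad A(\ell)=\operatorname{vol}\big(E\cap\{w\le\ell(z)\}\big).$$

**Lemma 2** *Under Assumptions 1–3, for either choice of $f_n$, we have $nf_n\to\rho1_E$ almost everywhere, and $n\pi_n(\ell)\to\rho A(\ell)$ for each fixed ℓ whose graph meets $E$.*

*Proof.* For the artificial sample, $nf_n=\rho1_{R_n}$ and $R_n$ increases to the closure of $E$, which gives both claims.

For the data, let $\Psi_n$ be the image of Ψ under (1), and let $B$ be any fixed closed ball. The preimage of $B$ shrinks to $P_0$. By Lemma 1 and Taylor's formula, $\Psi_n$ is given within $B$ by $w\ge|z|^2+o(1)$, with a uniform error term. Moreover, $nf_n$ vanishes off $\Psi_n$ and tends to ρ uniformly on $\Psi_n\cap B$. So $nf_n\to\rho1_E$ boundedly and almost everywhere on $B$.

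It remains to confine $C_n=\Psi_n\cap\{w\le\ell(z)\}$ to a fixed ball. Choose $B$ with the compact set $K=\{|z|^2-1\le w\le\ell(z)\}$ in its interior. For large $n$, the set $C_n\cap B$ is nonempty and contained in $K$. Thus the convex set $C_n$ meets $B$ but not its boundary, and so $C_n\subset B$. ∎

We now describe the limit. Let ω be the volume of the unit ball of $\mathbb R^d$. For $u=(u_1,\dots,u_{d+1})$ with $u_j\in\mathbb R^d$, let $\Delta(u)$ be the absolute determinant of the matrix with rows $(1,u_j')$. The simplex with vertices $u_j$ has volume $\Delta(u)/d!$. Draw $u_1,\dots,u_{d+1}$ from the unit ball with joint density proportional to $\Delta(u)^2$, and then draw $U$ uniformly from their simplex. Independently, let $G$ have the gamma density $\gamma^de^{-\gamma}/d!$, $\gamma>0$. Put

$$T=\kappa\left(\frac{(d+2)\,G}{2\omega}\right)^{2/(d+2)}\big(1-|U|^2\big). \tag{2}$$

Let $S$ be the set of tuples $s=(s_1,\dots,s_{d+1})$ of points $s_j=(z_j,w_j)\in E$ such that $0$ is interior to the convex hull of $z_1,\dots,z_{d+1}$. For $s\in S$, let $\ell_s$ be the unique affine function with $\ell_s(z_j)=w_j$ for all $j$.

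**Lemma 3** *The function*

$$h(s)=\frac{\rho^{d+1}}{(d+1)!}\,e^{-\rho A(\ell_s)}$$

*is a probability density on $S$. Under this density, $\ell_s(0)$ has the distribution of $T$.*

*Proof.* Complete the square to write $\ell_s(z)-|z|^2=r^2-|z-c|^2$ with $r>0$, and set $z_j=c+ru_j$ and $c=-ra$. This maps $S$ bijectively onto the set of $(r,u,a)$ such that $r>0$, all $|u_j|<1$, and $a$ is interior to the simplex with vertices $u_j$. We have

$$\ell_s(0)=r^2(1-|a|^2),\qquad \gamma:=\rho A(\ell_s)=\rho\int_{|v|<r}(r^2-|v|^2)\,dv=\frac{2\rho\omega}{d+2}\,r^{d+2}. \tag{3}$$

We compute the Jacobian in three steps.

- For fixed $z_j$, the $w_j$ are linear in the intercept $r^2-|c|^2$ and the slope $2c$ of $\ell_s$. Hence $\prod_j dw_j=\Delta(z_1,\dots,z_{d+1})\,2^{d+1}r\,dr\,dc$.
- For fixed $r$ and $c$, we have $\prod_j dz_j=r^{d(d+1)}du$ and $\Delta(z_1,\dots,z_{d+1})=r^d\Delta(u)$.
- For fixed $r$ and $u$, we have $dc=r^d\,da$.

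Thus $ds=2^{d+1}r^{(d+1)(d+2)-1}\Delta(u)\,dr\,du\,da$. Passing from $r$ to γ gives

$$h(s)\,ds=\left[\frac{\gamma^de^{-\gamma}}{d!}\,d\gamma\right]\left[\frac{(d+2)^d\,\Delta(u)^2}{(d+1)!}\,\frac{du}{\omega^{d+1}}\right]\left[\frac{d!}{\Delta(u)}\,da\right]. \tag{4}$$

The first factor is the law of $G$, and the third is the uniform law on the simplex. For the second, take the $u_j$ independent and uniform in the ball. The entries of a row $(1,u_j')$ are then orthogonal in $L^2$, with second moments $1,\frac1{d+2},\dots,\frac1{d+2}$. So the $(d+1)!$ terms in the expansion of the determinant are orthogonal, and each has second moment $(d+2)^{-d}$. Hence the second factor also has mass one. Now (2) follows from (3) and (4). ∎

**Theorem 1** *Under Assumptions 1–3,*

$$n^{2/(p+q+1)}\{\hat\theta_{\rm DEA}(x_0,y_0)-\theta(x_0,y_0)\}\qquad\text{and}\qquad(x_0'x_0)^{-1/2}\,\tilde g_{\rm conv}(0)$$

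*have the same limit distribution. More precisely, the laws of both converge in total variation to the law of $(x_0'x_0)^{-1/2}\,T$, with $T$ given by (2).*

*Proof.* Let $(z_i,w_i)$, $i=1,\dots,n$, be the rescaled data or the artificial sample. Accordingly, let $T_n$ be $|x_0|\varepsilon^{-2}\{\hat\theta_{\rm DEA}(x_0,y_0)-\theta_0\}$ or $\tilde g_{\rm conv}(0)$.

Call a set $I$ of $d+1$ indices a *basis* if its points, listed in the order of their indices, form a tuple $s\in S$, and $w_i>\ell_s(z_i)$ for all $i\notin I$. In that case every $\xi\in\Xi$ with $\sum_i\xi_iz_i=0$ satisfies

$$\sum_i\xi_iw_i-\ell_s(0)=\sum_{i\notin I}\xi_i\{w_i-\ell_s(z_i)\}\ge0.$$

Equality holds exactly when ξ consists of the barycentric coordinates of $0$ with respect to $(z_i)_{i\in I}$, and these are all positive. So the minimum of $\sum_i\xi_iw_i$ is $\ell_s(0)$, and $I$ is the support of the unique minimizer. In particular, there is at most one basis.

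For the artificial sample, this shows that $T_n=\ell_s(0)$, and we put $S_n=S$. For the data, let $S_n$ be the set of $s\in S$ for which $w-\ell_s(z)$, as an affine function of $(x,y)$, has positive input coefficients and negative output coefficients. By (1), the coefficients of $\varepsilon^2\{w-\ell_s(z)\}$ tend to those of $L$. By Lemma 1, each fixed $s\in S$ therefore lies in $S_n$ for all large $n$.

If the data have a basis with $s\in S_n$, the inequality $w\ge\ell_s(z)$ extends from the observations to all of $\widehat\Psi_{\rm DEA}$. The point $(0,\ell_s(0))$ belongs to this set, being a convex combination of observations. Since $(\theta x_0,y_0)$ has coordinates $(0,\,|x_0|\varepsilon^{-2}(\theta-\theta_0))$, we again have $T_n=\ell_s(0)$.

The events "$I$ is a basis" are disjoint. Summing over $I$ gives, in both cases and for every Borel set $F\subset(-\infty,\infty]$,

$$P(T_n\in F)\ \ge\ \int_{\{s\in S\,\mid\,\ell_s(0)\in F\}}h_n(s)\,ds,$$

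where

$$h_n(s)=1_{S_n}(s)\binom n{d+1}\{1-\pi_n(\ell_s)\}^{n-d-1}\prod_{j=1}^{d+1}f_n(s_j).$$

By Lemma 2, $h_n\to h$ almost everywhere on $S$. By Lemma 3 and dominated convergence, with $h$ as the dominating function,

$$P(T\in F)-P(T_n\in F)\ \le\ \int_S(h-h_n)_+\ \longrightarrow\ 0 .$$

The same bound applies to the complement of $F$. Hence $\sup_F|P(T_n\in F)-P(T\in F)|\to0$. ∎

### 3.2 Remarks on the limit and the assumptions

By (2), the law of $T/\kappa$ depends only on $p+q$, and it can be simulated without solving a linear program. For $p=q=1$, integrating out $u_1$ and $u_2$ in (4) shows that $U$ has density $\frac34(1-a^2)$ on $(-1,1)$. In that case

$$T=\kappa\,(3G/4)^{2/3}(1-U^2),\qquad \mathbb E\,T=\tfrac45\big(\tfrac34\big)^{2/3}\,\Gamma\big(\tfrac83\big)\,\kappa\approx0.9936\,\kappa .$$

Jeong (2004) words the density assumption as continuity on $\mathcal D$ together with positivity on the frontier. When he approximates the rescaled density by a constant, he also uses that $\mathcal D$ fills Ψ near $P_0$. Assumption 2 makes this convention explicit, since the statement is false without it.

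To see this, take $p=q=1$ and $\Psi=\{y\ge0,\ x\ge e^y\}$, so that $\theta=e^y/x$ has a positive definite Hessian. Let $f$ be constant on

$$\mathcal D=\{0\le y\le1,\ x-e^y\in J\},\qquad J=\{0\}\cup\bigcup_{k\ge1}\,[2^{-k},\,2^{-k}+4^{-k}].$$

On $\mathcal D$ we have $L\ge(x-e^y)+(y-y_0)^2/2$, and $J\cap[0,t]$ has length $O(t^2)$. Hence $P\{L(X_1,Y_1)\le Mn^{-2/3}\}=O(n^{-5/3})$ for each $M>0$. Since $x_0\{\hat\theta_{\rm DEA}(x_0,y_0)-\theta_0\}\ge\min_iL(X_i,Y_i)$, the rescaled error tends to infinity in probability.
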